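# On the absence of spurious critical shapes in the perimeter-penalized Dirichlet inverse obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares functional of the planar Dirichlet inverse obstacle problem, penalized by $\eta$ times the perimeter, for the Laplace equation and one positive boundary current. For small $\eta$ and noise below a multiple of $|\log\eta|^{-3}$, we prove a Polyak–Łojasiewicz inequality for all smooth Jordan curves in a given compact set, with no bound on their length, their curvature or their distance to the unknown obstacle. Hence every critical curve is the unique global minimizer among Jordan curves. For a regular unknown obstacle and noise slightly below $\sqrt\eta$, this curve exists, and the shape gradient at any curve bounds the reconstruction error.

## 1 Introduction

This work is about what a descent method can find when it is applied to the Dirichlet inverse obstacle problem with a penalization by the perimeter. The theory of Tikhonov regularisation describes global minimizers, whereas an algorithm stops at a shape whose gradient is small. Can such a shape be far from optimal? Can one tell from its gradient how far it is from the unknown obstacle?

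To be precise, let $\Omega\subset\mathbb C$ be a smooth bounded simply connected domain with outer normal $\nu$, and let $K\subset\Omega$ be compact. Let $g_{\rm N}$ be a smooth positive function on $\partial\Omega$, normalized to have integral $2\pi$. The state $u$ of an obstacle $\omega\subset K$ solves
$$
\Delta u=0\ \text{ in }A=\Omega\setminus\overline\omega,\qquad \partial_\nu u=g_{\rm N}\ \text{ on }\partial\Omega,\qquad u=0\ \text{ on }\partial\omega .
$$
Write $\|\cdot\|$ for the norm of $L^2(\partial\Omega)$. An unknown obstacle $\omega^\dagger$, with state $u^\dagger$, is observed through a measurement $g_{\rm D}$ such that $\|g_{\rm D}-u^\dagger\|\le\delta\le1$. To reconstruct it, one minimizes
$$
\mathcal L_\eta(\omega)=\mathcal L(\omega)+\eta\,\mathcal P(\omega),\qquad \mathcal L(\omega)=\tfrac12\|u-g_{\rm D}\|^2,
$$
where $0<\eta<1$ and $\mathcal P(\omega)$ is the length of $\partial\omega$.

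The inverse problem is only logarithmically stable [4], and the Hessians of such misfit functionals are compact at the solution [1]. Caubet, Dambrine and Dardé [6] examined what the perimeter adds, for the operator $-\Delta+1$. They obtained minimizers under a uniform cone condition, and doubted that Lipschitz minimizers exist without it. They also proved, by the method of [8], that a critical shape whose Hessian is assumed positive is $H^1$-stable in a small $C^{2,\alpha}$-neighbourhood.

Other results leave the same gap between critical points and minimizers. The convergence rates of [10] concern global minimizers and assume a source condition, while general convergence results for shape descent, such as [9], lead to stationarity. For the related Calderón problem, spurious minima are discussed in [12] and are excluded in some finite-dimensional radial cases in [3].

Here we close this gap for simply connected obstacles. Our main result, Theorem 3.4, implies that if $\eta$ and $\delta|\log\eta|^3$ are small, then **every** smooth Jordan domain $\omega\subset K$ satisfies the Polyak–Łojasiewicz inequality
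$$
\mathcal L_\eta(\omega)-\inf\mathcal L_\eta\le\frac C\eta\,\|\mathrm D\mathcal L_\eta(\omega)\|^2_{H^{-1}(\partial\omega)}. \tag{1.1}
$$
The infimum is over rectifiable Jordan domains in $K$, and $C$ depends neither on $\omega$ nor on the regularity of $\omega^\dagger$. This is the inequality satisfied by the Tikhonov functional of a *linear* problem. It excludes smooth saddle points and spurious local minima, however distant or oscillating. We know of no earlier result of this kind for an inverse obstacle problem.

The proof is complex-analytic, which is why we work in the plane with the Laplacian. Several ingredients have a history. Conformal maps were used as unknowns in [2, 11, 7]. Writing a length as the squared norm of $\sqrt{f'}$ goes back to Carleman [5], and underlies the shape metric of [17]. The holomorphic extension of the conjugate normal is familiar for capillary free boundaries [14]. What we add is an expansion of $\mathcal L_\eta$ between two obstacles whose nonlinear remainder is a contour integral. The contour can be moved close to $\partial\Omega$, where the irregularity of the obstacles plays no role.

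**Outline of the article.** Section 2 treats obstacles with several components. The perimeter alone then yields no minimizer, but critical shapes with few components still fit the data. Section 3 proves the global inequality, and then the existence of the critical shape together with an a posteriori error estimate.

## 2 Several classes of obstacles and their critical shapes

### 2.1 Three classes

We consider the following subsets of $K$:

- $\mathcal A$, the nonempty Lipschitz open sets;
- $\mathcal J$, the Jordan domains with rectifiable boundary;
- $\mathcal S_m$, the unions of $m\ge1$ Jordan domains of class $C^{2,\alpha}$ with disjoint closures.

No uniform bound is imposed in any of these classes. We assume $\omega^\dagger\in\mathcal A\cup\mathcal J$. States are continuous and are extended by zero to the obstacle. Unless stated otherwise, $C,c>0$ denote constants depending only on $\Omega$, $K$, $g_{\rm N}$ and an upper bound for $\|u^\dagger\|$. An obstacle is *moderate* if $\|u\|\le C$, and constants in statements about moderate obstacles may depend on this bound.

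Let $\omega\in\mathcal S_m$, with outer normal $n$ and curvature $\kappa$ (positive for a disc). Set $r=u-g_{\rm D}$ on $\partial\Omega$. The adjoint state $w$ is harmonic in $A$, vanishes on $\partial\omega$, and satisfies $\partial_\nu w=r$ on $\partial\Omega$. The shape derivative is classical [13, 6]:
$$
\mathrm D\mathcal L_\eta(\omega)\cdot X=\int_{\partial\omega}\mathcal G\;X\cdot n\,ds,\qquad \mathcal G=\eta\kappa-\partial_nu\,\partial_nw .
$$

**Definition 2.1.** The obstacle $\omega$ is *critical* if $\mathcal G=0$. The size of its gradient, which is the norm used in (1.1), is
$$
\epsilon(\omega)=\sup\Big\{\int_{\partial\omega}\mathcal G\,X\cdot n\,ds\ ;\ X\in C^1(\partial\omega;\mathbb C),\ \int_{\partial\omega}\Big(|\partial_sX|^2+\frac{|X|^2}{\mathcal P(\omega)^2}\Big)ds\le1\Big\}.
$$

### 2.2 Ill-posedness in the class $\mathcal A$

The doubt expressed in [6] is justified, by the classical crushed ice construction [16]. Some restriction on the competitors in (1.1) is therefore needed.

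**Proposition 2.2.** *We have $\inf_{\mathcal A}\mathcal L_\eta=\inf_{\mathcal A}\mathcal L$, and $\mathcal L_\eta$ has no minimizer in $\mathcal A$. The same holds for the operator $-\Delta+1$ in every dimension $d\ge2$.*

*Proof.* Fix $\omega\in\mathcal A$. Take the cubes $Q\subset\omega$ of a grid of side $\ell$, and let $\omega_\ell$ be the union of the concentric balls of radius $\ell^{2d/(2d-3)}$. Then $\mathcal P(\omega_\ell)=O(\ell^{d/(2d-3)})$. Integration along rays gives, for functions $v$ vanishing on $\omega_\ell$,
$$
\int_Qv^2\le C_d\,\ell^{d/(2d-3)}|\log\ell|\int_Q|\nabla v|^2 .
$$
So the states $u_\ell$ are bounded in $H^1(\Omega)$ and their weak limits vanish in $\omega$. Test functions vanishing in $\omega$ are admissible for every $\ell$. Hence $u_\ell\rightharpoonup u$, and by compactness of the trace $\mathcal L_\eta(\omega_\ell)\to\mathcal L(\omega)<\mathcal L_\eta(\omega)$. ∎

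### 2.3 Critical shapes fit the data

Let $\varphi$ map $\Omega$ conformally onto the unit disc. Set $\rho=-\log|\varphi|$ and
$$
\Gamma_x=\{\rho=x\},\qquad \mathcal C_x=\{0\le\rho\le x\},\qquad \nu=-\nabla\rho/|\nabla\rho| .
$$
Let $U=u+iv$, where $v$ is the harmonic conjugate vanishing at a fixed point of $\partial\Omega$. Since $\partial_sv=g_{\rm N}$ there, $v$ has period $2\pi$ along $\partial\Omega$ and its trace does not depend on $\omega$. We also write $W'=2\partial_zw$.

**Lemma 2.3.** *There are $a>0$ and $t_0\in(0,1]$ such that $\mathcal C_{2a}\cap K=\emptyset$ and, for every obstacle,*
$$
|U'|+|U''|\le C,\qquad \operatorname{Re}(U'\nu)=\partial_\nu u\ge c,\qquad u\ge4t_0\qquad\text{on }\mathcal C_a . \tag{2.1}
$$
*Moreover $|\nabla u|\le C/\operatorname{dist}(\cdot,\omega)$ in $A$. If $\omega\in\mathcal S_m$, then*
$$
|W'|\le C\|r\|\rho^{-1/2}\qquad\text{on }\mathcal C_a. \tag{2.2}
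$$

*Proof.* The function $u$ is nonnegative and subharmonic in $\Omega$, and $\Delta u$ is a measure of mass $2\pi$ on $\overline\omega$. Thus $u$ is the logarithmic potential of this measure plus a harmonic function with uniformly smooth Neumann data. This gives the upper bounds. Since $g_{\rm N}>0$, we have $\partial_\nu u\ge c$ on $\mathcal C_{2a}$ for $a$ small. Integrating from $\Gamma_{2a}$ gives the lower bound on $u$.

Splitting $r=r^+-r^-$, we see likewise that $w$ is the potential of a measure on $K$ of total variation at most $C\|r\|$, plus a harmonic function whose Neumann data have norm at most $C\|r\|$. Fourier series in the disc give (2.2). ∎

For two obstacles $\omega,\tilde\omega$, the difference $D=\tilde U-U$ is single-valued on $\mathcal C_a$ and real on $\partial\Omega$. Hence $D\circ\varphi^{-1}$ extends by reflection. Its quadratic mean $I(x)$ on the circle of radius $e^{-x}$ is log-convex in $x$. Interior estimates therefore give
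$$
\sup_{\mathcal C_{a/2}}|D|\le C\sup_{\mathcal C_a}|\tilde u-u|,\qquad\text{and}\qquad \sup_{\mathcal C_{a/2}}|D|\le C\|D\|^{1/4}\ \text{ if both are moderate}. \tag{2.3}
$$
If $\omega\in\mathcal S_m$, Green's formula in $\mathcal C_x$ gives
$$
\int_{\partial\Omega}rD\,ds=\operatorname{Im}\int_{\Gamma_x}DW'\,dz,\qquad0<x\le a. \tag{2.4}
$$
Take $\tilde\omega=\omega^\dagger$ and write $r=(u-u^\dagger)+(u^\dagger-g_{\rm D})$. For moderate $\omega$ we obtain $\|r\|^2\le C\max_{\Gamma_x}|W'|+\delta\|r\|$, so that
$$
\|r\|\le\delta+C\max_{\Gamma_x}|W'|^{1/2}. \tag{2.5}
$$

**Proposition 2.4.** *If $m^2\eta\le c$, every critical $\omega\in\mathcal S_m$ satisfies $\|u-g_{\rm D}\|\le\delta+C\eta^{c/m}$.*

*Proof.* We first show that $\omega$ is moderate. For $z\in A\setminus\mathcal C_{2a}$, let $G(z,\cdot)$ be the Green function of the mixed problem. By reflection and Harnack's inequality, its values on $\partial\Omega$ are comparable to $u(z)=\int_{\partial\Omega}Gg_{\rm N}$. Hence
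$$
w(z)=\int_{\partial\Omega}Gr\ge u(z)\big(c\min_{\partial\Omega}u-C\big).
$$
If the bracket exceeds $1$, then $\eta\kappa\ge(\partial_nu)^2>0$. All components are then convex, so $\mathcal P(\omega)\le Cm$ and
$$
4\pi^2=\Big(\int_{\partial\omega}\partial_nu\Big)^2\le\mathcal P(\omega)\,\eta\int_{\partial\omega}\kappa\le Cm^2\eta .
$$
This is excluded by assumption. So $\min_{\partial\Omega}u\le C$, and $\omega$ is moderate by (2.1).

On $\partial\omega$ we have
$$
U'=\bar n\,\partial_nu,\qquad W'=\bar n\,\partial_nw,\qquad dz=in\,ds,\qquad d\bar n=-i\kappa\bar n\,ds. \tag{2.6}
$$
Criticality thus reads $U'W'dz=-\eta\,d\bar n$. Consequently $-U'W'$ has a single-valued primitive $F$ in $B=A\setminus\mathcal C_{a/4}$, and $F=c_j+\eta\bar n$ on the $j$-th component of $\partial\omega$.

If $F$ is not constant, it is open, so $\partial F(B)\subset F(\partial B)$. The projection of $F(B)$ on any line is then an interval covered by the projections of $F(\Gamma_{a/4})$ and of $m$ circles of radius $\eta$. Hence $\operatorname{diam}F(B)\le C$. By the two-constants theorem, $|F-c_j|\le C\eta^{\chi_j}$, where $\chi_j$ is the harmonic measure in $B$ of the $j$-th component.

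For $\chi=\sum\chi_j$, Green's formula and comparison with a multiple of $\rho-a/4$ give
$$
2\pi=\int_{\Gamma_{a/4}}u\,|\partial_\nu\chi|\le C\max_{\Gamma_a}\chi .
$$
By Harnack's inequality, some $\chi_j$ is at least $c/m$ on $\{a/2\le\rho\le a\}$. Cauchy's estimate and (2.1) yield $|W'|\le C\eta^{c/m}$ on $\Gamma_{3a/4}$, and (2.5) concludes. ∎

## 3 A global stability result for the penalized problem

Since the problem is exponentially ill-posed, many very different curves fit the data, and Proposition 2.4 does not distinguish between them. We now show that at most one of them is critical.

### 3.1 Preliminaries on the hodograph

We use the following classical facts about the exterior Riemann map $\psi$ of a Jordan domain [15, Chapters 2, 3 and 6]. It extends homeomorphically to the circle. If the boundary is rectifiable, then $\psi'$ is in the Hardy class $H^1$ and $\psi$ is absolutely continuous on the circle. If the boundary is $C^{1+p}$, with $p>0$ not an integer, then $\psi'$ is $C^p$ and nonzero up to the circle.

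Let $\omega\in\mathcal J$, and write $\zeta=t+i\theta\in\mathbb C/2\pi i\mathbb Z$. By reflection and Hopf's lemma, $U\circ\psi$ extends conformally across the circle and maps it bijectively onto $\{t=0\}$. By (2.1), the curves $\gamma_x=U(\Gamma_x)$, $0\le x\le a$, are graphs over $\theta$ with bounded slope, lying in $\{t\ge4t_0\}$. Let $Z_x$ be the region between $\{t=0\}$ and $\gamma_x$. By the argument principle, $U$ maps $A$ conformally onto $Z_0$. We set
$$
f=U^{-1},\qquad h=\sqrt{f'},\qquad \Sigma=\{t_0\le t\le3t_0\}.
$$
The sign of $h$ is fixed by $h\circ U=\nu^{1/2}(U'\nu)^{-1/2}$ on $\mathcal C_a$. Here $\nu^{1/2}$ is chosen once and for all on the universal cover, and the second root is principal.

The function $h$ is antiperiodic in $\theta$, and it is in the Hardy class $H^2$ near $t=0$. Writing $\|F\|_0^2=\int_0^{2\pi}|F(i\theta)|^2d\theta$, we have
$$
h=\sum_{j\in\mathbb Z+1/2}h_je^{j\zeta}\quad(0<t<4t_0),\qquad \mathcal P(\omega)=\|h\|_0^2=2\pi\sum_j|h_j|^2 .
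$$
Closed contours go once around the cylinder, with $\theta$ increasing. Since $\oint f\,d\zeta=\int_{\partial\Omega}z\,dU$, two obstacles of $\mathcal J$ satisfy
$$
\oint(\tilde f-f)\,d\zeta=-\int_{\partial\Omega}D\,dz. \tag{3.1}
$$
As $\tilde f'-f'=(\tilde h+h)(\tilde h-h)$, the Hausdorff distance between their boundaries obeys
$$
d_{\mathcal H}(\partial\omega,\partial\tilde\omega)\le C\|\tilde u-u\|+(\|h\|_0+\|\tilde h\|_0)\|\tilde h-h\|_0 . \tag{3.2}
$$

**Lemma 3.1.** *Let $\omega\in\mathcal J$ and $\lambda=|h(2t_0)|$.*

*(i) On $\Sigma$ we have $c\lambda\le|h|\le C\lambda\le C$.*

*(ii) If $\omega$ is moderate, then $\lambda\ge c$, $\mathcal P(\omega)\ge c$, and $|U'|\le C$ on $\{u\ge t_0\}$.*

*(iii) Let $\omega$ be moderate. Let $F$ be holomorphic and antiperiodic on $Z_{a/4}\cup\gamma_{a/4}$, of class $H^2$ near $t=0$, with $|F|\le M$ on $\gamma_{a/4}$. Then, for a constant $b\in(0,1)$,*
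$$
|F|\le C\|F\|_0^b\,(\|F\|_0+M)^{1-b}\qquad\text{on }\overline{Z_{a/2}}\cap\{t\ge t_0\}.
$$

*Proof.* (i) The map $f$ is univalent and bounded on $\{0<t<4t_0\}$. Apply Koebe's distortion theorem along a chain of discs, and Cauchy's estimate.

(ii) The function $\log(e^{-\zeta}f')$ is single-valued. Hence, for $0<t<4t_0$,
$$
\int_0^{2\pi}\log|f'(t+i\theta)|\,d\theta-2\pi t=\operatorname{Im}\int_{\gamma_0}\log(e^{-\zeta}f')\,d\zeta ,
$$
and the right-hand side is bounded by (2.1). With (i) and Jensen's inequality, this gives the first two claims. The third follows from the maximum principle between $\{u=t_0\}$ and $\partial\Omega$.

(iii) Seen from a point with $t\ge t_0$, the harmonic measure of $Z_{a/4}$ has density at most $C$ on $\{t=0\}$, by comparison with the half-cylinder. Let $\chi$ be its mass there. Subharmonicity of $\log|F|$ and Jensen's inequality give $|F|\le C\|F\|_0^\chi M^{1-\chi}$. We have $\chi\ge3/4$ on $\{t=t_0\}$. Each point under consideration is joined to this circle by a segment $\theta=\text{const}$ of length at most $C$, at distance at least $c$ from $\partial Z_{a/4}$. Harnack's inequality gives $\chi\ge b$. ∎

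The next two lemmas pass from states to conformal maps, and back.

**Lemma 3.2.** *Let $\omega,\tilde\omega\in\mathcal J$ and $0<x\le a/2$. If $|D|\le cx$ on $\Gamma_x$, then $Z_x\cup\gamma_x\subset\tilde Z_0$. Moreover, for $z\in\Gamma_x$ and $\zeta=U(z)$,*
$$
|\tilde h-h|(\zeta)\le C(|D|+|D'|)(z),\qquad |\tilde f(\zeta)-f(\zeta)+f'(\zeta)D(z)|\le C|D(z)|\,(|D|+|D'|)(z).
$$

*Proof.* By (2.1) and the inverse function theorem, the equation $\tilde U(\tilde z)=\tilde U(z)-D(z)=\zeta$ has a solution in the interior of $\mathcal C_a$ with $|\tilde z-z|\le C|D(z)|$. Thus $\tilde z=\tilde f(\zeta)$, and the inclusion follows since $\tilde Z_0$ is a subgraph. On the segment $[z,\tilde z]$ we have $|\tilde U'-U'(z)|\le C(|D|+|D'|)(z)$. This gives the first bound and, after integration along the segment, the second. ∎

**Lemma 3.3.** *Let $\omega,\tilde\omega\in\mathcal J$, with $\omega$ moderate. Let $\phi$ be continuous and injective on $\{0\le t\le3t_0\}$ and holomorphic inside. Suppose that it maps $\{t=0\}$ onto $\partial\tilde\omega$ and the remaining points outside $\tilde\omega$. If $\mu=\sup_\Sigma|\phi-f|\le c$, then $\sup_{\mathcal C_a}|\tilde u-u|\le C\mu$.*

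*Proof.* By Lemma 3.1, $\max(u,t_0)$ is $C$-Lipschitz. So $u\le t_0+C\mu$ on the curve $\phi(\{t=t_0\})$, and hence on $\tilde\omega$, which this curve surrounds. Thus $\tilde\omega$ is at distance at least $c$ from $\{u\ge2t_0\}$, and $|\nabla\tilde u|\le C$ in a fixed neighbourhood of that set. It follows that
$$
m_1(t)=\max_\theta|\tilde u\circ f-t|\qquad\text{and}\qquad m_2(t)=\max_\theta|\tilde u\circ\phi-t|
$$
differ by at most $C\mu$ for $2t_0\le t\le3t_0$.

The harmonic function $\tilde u\circ\phi-t$ vanishes at $t=0$, so $m_2(2t_0)\le\frac23m_2(3t_0)$. The function $\tilde u-u$ has zero Neumann data on $\partial\Omega$, so $|\tilde u-u|\le m_1(2t_0)$ on $\{u\ge2t_0\}$. In particular $m_1(3t_0)\le m_1(2t_0)$. Altogether $m_1(2t_0)\le\frac23m_1(2t_0)+C\mu$, which proves the claim. ∎

### 3.2 The global inequality

For $\omega,\tilde\omega\in\mathcal J$, set
$$
E(\omega,\tilde\omega)=\|\tilde u-u\|^2+\eta\|\tilde h-h\|_0^2 .
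$$
Since $ih^2$ is the velocity of the parametrization $\theta\mapsto f(i\theta)$ of $\partial\omega$, the last term is a global counterpart of the squared $H^1$ norm in [6].

**Theorem 3.4.** *There are $\eta_0,c_0,C>0$, depending only on $\Omega$, $K$, $g_{\rm N}$ and an upper bound for $\|u^\dagger\|$, with the following property. If $\eta\le\eta_0$ and $\delta|\log\eta|^3\le c_0$, then for all $\omega\in\mathcal S_1$ and all $\tilde\omega\in\mathcal J$,*
$$
\mathcal L_\eta(\tilde\omega)\ \ge\ \mathcal L_\eta(\omega)+\frac18E(\omega,\tilde\omega)-\frac C\eta\,\epsilon(\omega)^2. \tag{3.3}
$$

*Proof.* Write $\epsilon=\epsilon(\omega)$, $P=\mathcal P(\omega)$, $E=E(\omega,\tilde\omega)$ and $k=\tilde h-h$. The triangle inequality gives $E\le4\mathcal L_\eta(\omega)+4\mathcal L_\eta(\tilde\omega)$, that is,
$$
\mathcal L_\eta(\tilde\omega)-\mathcal L_\eta(\omega)\ge\tfrac14E-2\mathcal L_\eta(\omega). \tag{3.4}
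$$

*Step 1: the conjugate normal almost extends holomorphically.* Let $q=W'\circ f$ and $q_0=\frac1{2\pi i}\oint q\,d\zeta$. Let $\Psi$ be a primitive of $q_0-q$, which is single-valued on $Z_0$. Identify $\partial\omega$ with $\{t=0\}$ and set $e=\eta\bar n-\Psi$ there. We choose the additive constant in $\Psi$ so that $\int_{\partial\omega}e\,ds=0$.

By (2.6), $d\theta=\partial_nu\,ds$, $ds=|h|^2d\theta$ and $\bar n=\bar h/h$. Also
$$
\mathcal G\,\bar n\,ds=i\eta\,d\bar n-q\,d\theta=i\,de-q_0\,d\theta .
$$
Therefore
$$
\int_{\partial\omega}\mathcal G\,X\cdot n\,ds=-\operatorname{Re}\Big(i\int e\,\partial_sX\,ds+q_0\int X\,d\theta\Big).
$$
Constant fields give $|q_0|\le\epsilon/\sqrt P$. Next define $X$ by $\partial_sX=i\bar e$ and $\int X\,d\theta=0$. Then $\sup|X|^2\le P\int|e|^2ds$, and Definition 2.1 gives $\int|e|^2ds\le2\epsilon^2$. We have shown that
$$
\eta\bar h=\Psi h+eh\ \text{ on }\{t=0\},\qquad\|eh\|_0\le\sqrt2\,\epsilon,\qquad\sigma:=\|\Psi h\|_0\le\eta\sqrt P+\sqrt2\,\epsilon. \tag{3.5}
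$$

*Step 2: very long or very small curves have a large gradient.* Multiply the identity in (3.5) by $h$ and integrate. Since $\oint\Psi f'd\zeta=\int_{\gamma_x}(q-q_0)f\,d\zeta$, we get $\eta P\le C\max_{\Gamma_x}|W'|+\epsilon\sqrt{2P}$. Hence
$$
\eta P\le C\max_{\Gamma_x}|W'|+2\epsilon^2/\eta,\qquad0<x\le a. \tag{3.6}
$$
In particular $\sigma^2\le C(\eta\|r\|+\epsilon^2)$, by (2.2).

The function $qf'=(W'/U')\circ f$ is real on $\{t=0\}$. By reflection and the maximum principle,
$$
|qf'|\le C\|r\|\qquad\text{in }Z_a. \tag{3.7}
$$
So $|\Psi'|\le C\|r\|\lambda^{-2}$ on $\Sigma$, by Lemma 3.1(i). The norm $\Lambda(t)$ of $(\Psi h)(t+i\,\cdot)$ in $L^2(0,2\pi)$ is log-convex, with $\Lambda(0)=\sigma$. Hence
$$
\Lambda(3t_0)\le C\Lambda(t_0)+C\|r\|/\lambda\le C\sigma^{2/3}\Lambda(3t_0)^{1/3}+C\|r\|/\lambda ,
$$
and Young's inequality gives
$$
\Lambda(3t_0)\le C(\sigma+\|r\|/\lambda). \tag{3.8}
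$$
The flux of $w$ is
$$
\int_{\partial\Omega}r\,ds=\operatorname{Im}\oint qf'd\zeta=2\operatorname{Im}\int_{t=2t_0}\Psi hh'\,d\zeta .
$$
As $|h'|\le C\lambda$ on this circle, its modulus is at most $C\lambda\Lambda(2t_0)\le C\sigma^{1/3}(\sigma+\|r\|)^{2/3}$.

On the other hand, $u$ has bounded oscillation on $\partial\Omega$, so $\|r\|\le C(1+|\int_{\partial\Omega}r\,ds|)$. Thus $\|r\|\le C(1+\sigma)$, and the bound on $\sigma$ gives $\|r\|\le C(1+\epsilon)$. With (3.6), we obtain
$$
\mathcal L_\eta(\omega)\le C(1+\epsilon^2/\eta).
$$
If $\epsilon^2\ge\eta$, then (3.3) follows from (3.4). We assume from now on that $\epsilon^2\le\eta$.

*Step 3: the residual is small.* Now $\omega$ is moderate, so $\lambda\ge c$, $P\ge c$, $|q_0|\le C\epsilon$ and $\sigma\le C\sqrt\eta$. By (3.7) and Lemma 3.1(ii), $|\Psi'|\le C\|r\|$ on $Z_a\cap\{t\ge t_0\}$. On $\mathcal C_a$, (2.2) gives $|(\Psi\circ U)'|\le C\|r\|\rho^{-1/2}$, which is integrable in $\rho$. Together with (3.8), this shows that
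$$
|\Psi|\le C(\sigma+\|r\|)\qquad\text{on }Z_0\cap\{t\ge t_0\}. \tag{3.9}
$$
Lemma 3.1(iii), applied to $\Psi h$, now gives $|\Psi\circ U|\le C\eta^{b/2}$ on $\{a/2\le\rho\le a\}$. By Cauchy's estimate and the bound on $q_0$, we have $|W'|\le C\eta^{b/2}$ on $\Gamma_{3a/4}$. Set $\beta=\delta+\eta^{b/4}$. Then (2.5) and (3.6) yield
$$
\sigma+\|r\|\le C\beta,\qquad\mathcal L_\eta(\omega)\le C\beta^2+2\epsilon^2/\eta . \tag{3.10}
$$
By (3.4) again, (3.3) holds unless $E\le C\beta^2$. We assume this too. In particular, $\tilde\omega$ is moderate.

*Step 4: Lipschitz estimates in a thin layer along $\partial\Omega$.* By (2.3), $M=\sup_{\mathcal C_{a/2}}|D|$ is at most $C\beta^{1/4}$, which is small. Lemma 3.2 gives $|k|\le CM$ on $\gamma_{a/4}$. By (3.1) and Lemma 3.1,
$$
\mu:=\sup_\Sigma|\tilde f-f|\le C\|D\|+C\sup_\Sigma|k|\le C\|D\|+C\|k\|_0^b(\|k\|_0+M)^{1-b}.
$$
Conversely, $M\le C\mu$. For small $\mu$ this follows from (2.3) and Lemma 3.3 with $\phi=\tilde f$, and otherwise it is trivial. Young's inequality now gives
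$$
M\le C(\|D\|+\|k\|_0)\le C\sqrt{E/\eta}.
$$
Set $x=1/|\log\eta|$. The log-convexity of the quadratic means of $D$ yields
$$
I(x')\le I(0)^{1-2x'/a}\,I(a/2)^{2x'/a}\le C\sqrt E\,\eta^{-x'/a}\le C\sqrt E\qquad(0\le x'\le2x).
$$
Interior estimates on discs of radius comparable to $x$ then give
$$
|D|\le Cx^{-1/2}\sqrt E,\qquad|D'|\le Cx^{-3/2}\sqrt E\qquad\text{on }\Gamma_x. \tag{3.11}
$$
The quantity $\beta x^{-3}\le c_0+\eta^{b/4}|\log\eta|^3$ is as small as we wish. In particular, Lemma 3.2 applies on $\Gamma_x$.

*Step 5: an exact expansion.* Both parts of the functional are squared norms, so
$$
\mathcal L_\eta(\tilde\omega)-\mathcal L_\eta(\omega)=\tfrac12\|D\|^2+\eta\|k\|_0^2+\int_{\partial\Omega}rD\,ds+2\operatorname{Re}\int_{t=0}\eta\bar hk\,d\theta .
$$
By (2.4), the third term is $\operatorname{Im}\int_{\gamma_x}qf'\,(D\circ f)\,d\zeta$. In the fourth we insert (3.5). The product $\Psi hk$ is periodic and of class $H^1$, so its contour can be moved to $\gamma_x$. Using $2hk=\tilde f'-f'-k^2$ and integrating by parts, we find
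$$
2\operatorname{Re}\int_{t=0}\Psi hk\,d\theta=\operatorname{Im}\int_{\gamma_x}\big[(q-q_0)(\tilde f-f)-\Psi k^2\big]d\zeta .
$$
With (3.1), we arrive at
$$
\mathcal L_\eta(\tilde\omega)-\mathcal L_\eta(\omega)=\tfrac12\|D\|^2+\eta\|k\|_0^2+2\operatorname{Re}\int_{t=0}ehk\,d\theta+\operatorname{Im}\Big(q_0\int_{\partial\Omega}D\,dz\Big)+\mathcal R,
$$
where
$$
\mathcal R=\operatorname{Im}\int_{\gamma_x}\Big[q\,\big(\tilde f-f+f'\,(D\circ f)\big)-\Psi k^2\Big]d\zeta .
$$

*Step 6: conclusion.* On $\gamma_x$ we have $|q|\le C\beta x^{-1/2}$ and $|\Psi|\le C\beta$, by (2.2), (3.9) and (3.10). Lemma 3.2 and (3.11) give $|\mathcal R|\le C\beta x^{-3}E$, which is at most $E/4$ when $c_0$ and $\eta_0$ are small. The terms containing $e$ and $q_0$ are bounded by $C\epsilon(\|k\|_0+\|D\|)$. Hence
$$
\mathcal L_\eta(\tilde\omega)-\mathcal L_\eta(\omega)\ge\tfrac14E-C\epsilon\sqrt{E/\eta}\ge\tfrac18E-C\epsilon^2/\eta .\qquad∎
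$$

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, inequality (1.1) holds on $\mathcal S_1$. Moreover:*

*(i) There is at most one critical shape in $\mathcal S_1$. If $\omega$ is one, it is the unique minimizer of $\mathcal L_\eta$ in $\mathcal J$, and $\mathcal L_\eta(\tilde\omega)\ge\mathcal L_\eta(\omega)+\frac18E(\omega,\tilde\omega)$ for every $\tilde\omega\in\mathcal J$.*

*(ii) Let $(\omega_\tau)_{0\le\tau<T}$ be a classical solution in $\mathcal S_1$ of the gradient flow for the Sobolev norm of Definition 2.1. Then, whatever $\omega_0$ is,*
$$
\mathcal L_\eta(\omega_\tau)-\inf_{\mathcal J}\mathcal L_\eta\le \exp(-c\eta\tau)\,\big(\mathcal L_\eta(\omega_0)-\inf_{\mathcal J}\mathcal L_\eta\big).
$$
*For the flow with normal velocity $-\mathcal G$, the same holds with $c\eta$ replaced by $c\eta^3/\mathcal L_\eta(\omega_0)^2$.*

*Proof.* Taking the infimum over $\tilde\omega$ in (3.3) gives (1.1). Point (i) is the case $\epsilon=0$, since $E=0$ forces $\tilde\omega=\omega$ by (3.2). In (ii), the first flow dissipates $\epsilon^2$. The second dissipates $\int\mathcal G^2ds\ge\epsilon^2/\mathcal P^2$, and $\eta\mathcal P\le\mathcal L_\eta(\omega_0)$ along it. Both estimates follow from (1.1). ∎

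### 3.3 Existence of the critical shape and an a posteriori estimate

It remains to produce a critical shape. In this subsection, constants may depend on $\omega^\dagger$.

**Theorem 3.6.** *Let $\omega^\dagger$ be a Jordan domain of class $C^{1+p}$, with $p>1/2$ not an integer, whose closure lies in the interior of $K$. There are $\eta_1,c_1,C>0$ with the following property. If $\eta\le\eta_1$ and $\delta^2|\log\eta|\le c_1\eta$, then $\mathcal L_\eta$ has exactly one critical shape in $\mathcal S_1$. This shape is analytic and minimizes $\mathcal L_\eta$ in $\mathcal J$. Moreover, every $\omega\in\mathcal S_1$ satisfies*
$$
d_{\mathcal H}(\partial\omega,\partial\omega^\dagger)+\|h-h^\dagger\|_0\le C\Big(\frac{\epsilon(\omega)}\eta+\frac\delta{\sqrt\eta}+|\log\eta|^{-p}\Big). \tag{3.12}
$$

*Proof.* The map $f^\dagger$ is a $C^1$ embedding of $\{0\le t\le3t_0\}$, and $h^\dagger$ is $C^p$ on $\{t=0\}$. Hence $\sum_{|j|>J}|h_j^\dagger|^2\le CJ^{-2p}$, and $\sum|h_j^\dagger|<\infty$ because $p>1/2$. Consider any $\omega\in\mathcal J$ with $\mathcal L_\eta(\omega)\le\mathcal L_\eta(\omega^\dagger)$. It is moderate, and
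$$
\|r\|+\|u-u^\dagger\|\le C\sqrt\eta,\qquad\|h\|_0^2\le\|h^\dagger\|_0^2+\delta^2/(2\eta).
$$

*Step 1: $h$ is close to $h^\dagger$ in $L^2$.* By (2.3) and Lemma 3.2, $k=h-h^\dagger$ is holomorphic on $Z^\dagger_{a/4}$, and $|k|\le C\eta^{1/8}$ on $\gamma^\dagger_{a/4}$. Computing its coefficients on this contour gives $|k_j|\le C\eta^{1/8}e^{C|j|}$. So $\sum_{|j|\le J}|k_j|\le C\eta^{1/16}$ for $J=c|\log\eta|$. Therefore
$$
\|k\|_0^2=\|h\|_0^2-\|h^\dagger\|_0^2-4\pi\operatorname{Re}\sum_j\overline{h^\dagger_j}\,k_j\le\frac{\delta^2}{2\eta}+C\eta^{1/16}+CJ^{-p}\|k\|_0 ,
$$
which gives
$$
\|h-h^\dagger\|_0\le C\big(\delta/\sqrt\eta+|\log\eta|^{-p}\big). \tag{3.13}
$$

*Step 2: truncation.* We remove the modes that are too large for their effect on the data. Set
$$
B=\{j<0\ ;\ \eta|h_j|>e^{jt_0}\},\qquad h^\flat=h-\sum_{j\in B}h_je^{j\zeta},\qquad\mu=\eta\sum_{j\in B}|h_j|^2\le C\eta .
$$
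Then $|h^\flat-h|\le\mu$ for $t\ge t_0$. We have $|h_j^\flat|\le\eta^{-1}e^{-|j|t_0}$ for $j<0$, and $|h_j^\flat|\le Ce^{-3jt_0}$ for $j>0$ by Lemma 3.1(i). So $h^\flat$ extends holomorphically to $\{-t_0/2\le t\le3t_0\}$, with a bound that depends on $\eta$ but not on $\omega$.

Let $J'=2|\log\eta|/t_0$. On $\{t=0\}$,
$$
|h^\flat-h^\dagger|\le C\sqrt{J'}\,\|k\|_0+\sum_{j\in B\ \text{or}\ |j|>J'}|h_j^\dagger|+C\eta .
$$
Every $j\in B$ satisfies $|j|\ge c|\log\eta|$, because $|h_j|\le C$. By (3.13), the right-hand side is therefore arbitrarily small when $c_1$ and $\eta_1$ are small. The function $h^\flat-h^\dagger$ is also small on $\gamma^\dagger_{a/4}$, and hence throughout $Z^\dagger_{a/4}$.

*Step 3: an analytic competitor.* Let $\ell$ be the mean of $(h^\flat)^2$ in $\theta$. Computing it at $t=t_0$, where $h^2$ has mean zero, gives $|\ell|\le C\mu$. Define a periodic map $\phi$ by
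$$
\phi'=(h^\flat)^2-\ell,\qquad \phi(2t_0)=f(2t_0).
$$
Then $|\phi-f|\le C\mu$ on $\Sigma$. By Step 2 and (3.1), $\phi$ is arbitrarily close to $f^\dagger$ in $C^1(\{0\le t\le3t_0\})$. It is thus an embedding onto an exterior collar of an analytic Jordan domain $\omega^\flat$, which lies in the interior of $K$. Lemma 3.3 gives $\|u^\flat-u\|\le C\mu$. Moreover,
$$
\mathcal P(\omega^\flat)\le\|h^\flat\|_0^2+2\pi|\ell|\le\mathcal P(\omega)-2\pi\mu/\eta+C\mu .
$$
Consequently
$$
\mathcal L_\eta(\omega^\flat)-\mathcal L_\eta(\omega)\le-2\pi\mu+C\mu(\|r\|+\mu+\eta)\le0 .
$$

*Step 4: conclusion.* Apply this construction to a minimizing sequence in $\mathcal J$. For fixed $\eta$, the maps $\phi$ form a normal family near $\{t=0\}$, so a subsequence converges there with all derivatives. The limit is still $C^1$-close to $f^\dagger$. It therefore parametrizes the boundary of an analytic Jordan domain $\omega_\eta$, compactly contained in the interior of $K$.

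Since $\mathcal L_\eta$ is continuous under smooth convergence of embedded boundaries, $\omega_\eta$ is a minimizer in $\mathcal J$. It is thus critical, and it is the only critical shape by Corollary 3.5.

Finally, let $\omega\in\mathcal S_1$ be arbitrary. Inequality (3.3) with $\tilde\omega=\omega_\eta$ gives $E(\omega,\omega_\eta)\le C\epsilon(\omega)^2/\eta$. Combined with the estimates obtained above for $\omega_\eta$, this bounds $\|u-u^\dagger\|+\|h-h^\dagger\|_0$ by the right-hand side of (3.12). The bound on the Hausdorff distance follows from (3.2) when $\epsilon(\omega)\le\eta$, and is trivial otherwise. ∎

**Remark 3.7.** In the setting of Theorem 3.6, a gradient flow that remains in $\mathcal S_1$ for all time converges exponentially to $\omega_\eta$ in the Hausdorff distance, from any initial curve. This follows from Corollary 3.5 and (3.2). We do not prove that the flow remains in $\mathcal S_1$: the curve could, for instance, pinch off or leave $K$. Proposition 2.4 still applies to a critical shape with few components reached after a change of topology. We leave open the extension of Theorem 3.4 to sign-changing currents and to the operator $-\Delta+1$.
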